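# The Optimal Degree of δ-EMG on Random Points and the Price of Occlusion Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-error-bounded monotonic graph ($\delta$-EMG) is a directed graph on which greedy search returns a $(1/\delta)$-approximate nearest neighbor for every query and every start node. Xiang et al. build one with an occlusion rule and state an expected out-degree of $O(\ln n)$ for $n$ uniform points in $\mathbb R^d$, leaving the dependence on $d$ open. We determine how far this degree can be reduced.

Fix $\delta\in(0,1)$, let $d$ be large, and draw $n$ independent points from any density on $\mathbb R^d$, with $n$ large in terms of $\delta$, $d$ and the density. Up to a factor $d^4$, the sparsest $\delta$-EMG has expected out-degree $c(\delta)^d$. Here $c(\delta)=2/\sqrt{4-(1+\delta)^2}$ for $\delta\le\sqrt2-1$, and $c(\delta)=1+\delta$ otherwise.

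We then show that occlusion rules miss this optimum by an exponential factor. If each omitted edge must be justified by at most $j$ retained neighbors, the best degree is $c(\delta)^d e^{\Theta(d/j)}$, again up to polynomial factors in $d$. For pairwise rules ($j=1$) we find the exact base of the exponential. When $\delta\ge1/2$ it exceeds $2$, the base for a typical node of the Delaunay graph, on which greedy search is exact.

## 1 Introduction

Graph indices answer an approximate nearest neighbor (ANN) query by walking toward it along stored edges. The out-degree determines both the size of the index and the cost of a step. It is usually controlled by an *occlusion rule*: the edge $(u,v)$ is omitted when a retained neighbor $w$ of $u$ lies in a region determined by $u$ and $v$. We call $w$ a *witness* for the omitted edge.

Xiang et al. [1] designed a region for which greedy search is $(1/\delta)$-approximate on all queries in $\mathbb R^d$. Their space bound $O(n\ln n)$ rests on an estimate of the degree for uniform data [1, Lemma 2]. In fixed dimension the logarithm is avoidable, since cone graphs have bounded degree [2]. What remains is the dependence on $d$, and it raises two questions. How large must the degree of a $\delta$-EMG be on such data? Can a better occlusion region attain it?

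**We determine the optimal degree up to a polynomial in $d$, and prove that every rule with boundedly many witnesses per omitted edge is exponentially worse.** These results concern fixed $\delta$, large $d$, and independent samples from a density, with $n$ sufficiently large. There are three contributions.

**Models.** We call a $\delta$-EMG *$j$-certified* if each omitted edge is justified by at most $j$ out-neighbors acting together. This is a property of the graph, so our lower bounds hold for every shape of region and every method of choosing neighbors. The graph of [1] is $1$-certified, and every $\delta$-EMG is $(d+1)$-certified.

**Lower bounds.** Up to polynomial factors, a $j$-certified graph needs degree $c(\delta)^de^{\Omega(d/j)}$ at most of its nodes. For $j=1$ we compute the exact base, and for the region of [1] we obtain a strictly larger one. At approximation factor $2$ the bases are:

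- $1.5$ for the sparsest graph;
- about $2.03$ for the best pairwise rule;
- at least $2.70$ for the exact construction of [1].

**Algorithms.** We prove matching upper bounds for $j$-certified graphs, up to the constant in $e^{\Theta(d/j)}$. Thus $\Theta(d/\log d)$ witnesses are necessary and sufficient to come within a polynomial factor of the optimum. At most nodes, an unpruned list of nearest neighbors is already near-optimal. We also show that every $\delta$-EMG supports the top-$k$ guarantee of [1], without the local-optimum hypothesis used there. The sparser graph therefore keeps that guarantee.

## 2 Related Work

### 2.1 Worst-Case Data

**One witness.** The cone graphs of Arya and Mount [2] justify each omitted edge by a single neighbor. So does Indyk and Xu's analysis of DiskANN [3]. Lu and Tao [4] give fast constructions, together with size lower bounds for non-Euclidean doubling metrics. Top-$k$ guarantees for DiskANN graphs are due to Gollapudi et al. [5] and to Agrawal and Shiragur [6].

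**Several witnesses.** Clarkson [7] and Arya and Vigneron [8] choose neighbors that jointly approximate a Voronoi cell. The idea of joint occlusion comes from this work, which concerns fixed dimension and approximation factors tending to $1$. We know of no earlier trade-off between the degree and the number of witnesses.

### 2.2 Random Data

**Random queries.** Laarhoven [9] and Prokhorenkova and Shekhovtsov [10] analyze near-neighbor graphs on random spherical data. The latter is the closest precursor of our upper bound. In our notation, it shows that on dense data any base above $2/\sqrt{3-\delta^2}$ suffices for a random query planted near a data point. A $\delta$-EMG must serve all queries, and Theorem 1 gives a larger base for every $\delta\in(0,1)$.

More recently, Lu [11] studies when greedy search on the sphere finds the exact nearest neighbor from every entry node. Bhamidi et al. [12] analyze hierarchical search on point processes.

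**The two endpoints.** As $\delta\to0$, the requirement becomes navigability between data points. Diwan et al. [13] prove a lower bound for navigable graphs on random points by showing that one edge serves few targets. Lemma 8 uses the same counting idea. At $\delta=1$ one obtains the Delaunay graph, whose typical degree for a Poisson process is $(2+o(1))^d$ [14].

We also use Maurey's sampling argument [15] and the Mecke formula for Poisson processes [16].

## 3 Preliminaries

Table 1 collects the notation. Throughout, $\delta\in(0,1)$ is fixed and implicit constants may depend on it.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $V$ | a set of $n$ points in $\mathbb R^d$ |
| $\mathcal N(u)$ | the out-neighbors of $u$ |
| $B(r)$ | the closed ball of radius $r$ about the origin |
| $\omega_d$ | the volume of the unit ball in $\mathbb R^d$ |
| $P_K$ | the homogeneous Poisson process with $Kr^d$ expected points in $B(r)$ |

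We use the following standard estimates, valid for $d\ge7$:

$$1\le\frac{\omega_{d-1}}{\omega_d}\le\sqrt d,\qquad \frac1{2\sqrt d}\Big(\frac{2\pi e}{d}\Big)^{d/2}\le\omega_d\le\Big(\frac{2\pi e}{d}\Big)^{d/2}.\tag{1}$$

### 3.1 Error-Bounded Monotonic Graphs

**Definition 1 ($\delta$-EMG [1]).** A directed graph on $V$ is a $\delta$-EMG if the following holds for every $q\in\mathbb R^d$. From each node there is a path, along which the distance to $q$ strictly decreases, to a node $r$ with $\delta\|q-r\|\le\min_{v\in V}\|q-v\|$.

For $u\ne v$, let
$$A(u,v)=\{q:\|q-v\|<\delta\|q-u\|\}.$$
Since $V$ is finite, Definition 1 holds exactly when, for all $u\neq v$ and all $q\in A(u,v)$, some out-neighbor of $u$ is strictly closer to $q$ than $u$ is.

When studying a node $u$, we translate it to the origin. As computed in [1], $A(0,v)$ is the open ball with center $v/(1-\delta^2)$ and radius $\delta\|v\|/(1-\delta^2)$.

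### 3.2 Random Datasets

Let $V$ consist of $n$ independent samples from a density $f$, and let $u$ be the first sample. This includes the uniform model of [1]. Definition 1 is invariant under scaling, so we may choose the unit of length near $u$.

**Lemma 1.** Fix $d$, $f$ and $K,L>0$, and put $\sigma=(nf(u)\omega_d/K)^{1/d}$. As $n\to\infty$, the set $\{\sigma(v-u):v\in V,\ v\ne u\}\cap B(L)$ converges in total variation to $P_K\cap B(L)$.

*Proof.* Almost surely, $u$ is a Lebesgue point of $f$ with $f(u)>0$. Condition on $u$. The rescaled points have intensity $(n-1)\sigma^{-d}f(u+w/\sigma)$ at $w$, which tends to $K/\omega_d$ in $L^1(B(L))$. Hence the binomial number of points in $B(L)$ tends to the Poisson law with mean $KL^d$. Given this number, the points are independent, and their law tends to the uniform law in total variation. Dominated convergence removes the conditioning. ∎

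## 4 How Sparse Can a δ-EMG Be

### 4.1 Occlusion by Several Witnesses

**Definition 2 ($j$-certified graph).** A set $W$ *occludes* $v$ at $u$ if every $q\in A(u,v)$ is strictly closer to some $w\in W$ than to $u$. A graph is *$j$-certified* if, for all $u\ne v$, some set of at most $j$ out-neighbors of $u$ occludes $v$ at $u$.

The set $\{v\}$ occludes $v$, so only omitted edges impose a condition. A graph is a $\delta$-EMG exactly when $\mathcal N(u)$ occludes every $v\neq u$, at every node $u$.

In that case the convex sets $\{q\in A(u,v):\|q-u\|\le\|q-w\|\}$, for $w\in\mathcal N(u)$, have empty intersection. By Helly's theorem, so do some $d+1$ or fewer of them. Thus the $\delta$-EMGs are precisely the $(d+1)$-certified graphs.

The next lemma extends the computation in [1, Lemma 1] to an exact criterion.

**Lemma 2.** A finite set $W\subset\mathbb R^d\setminus\{0\}$ occludes $v$ at $0$ if and only if there is a probability vector $\lambda$ on $W$ such that $z=\sum_w\lambda_ww$ satisfies

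$$2\big(v\cdot z-\delta\|v\|\|z\|\big)\ge(1-\delta^2)\sum_w\lambda_w\|w\|^2.\tag{2}$$

In that case $W$ also occludes $\tau v$ for every $\tau\ge1$. Moreover, $W$ still occludes $v$ after its points outside $B(2\|v\|/(1-\delta))$ are removed.

*Proof.* A point $w$ is closer to $q$ than $0$ is exactly when $2q\cdot w-\|w\|^2>0$. By the description of $A(0,v)$, inequality (2) says that $\sum_w\lambda_w(2q\cdot w-\|w\|^2)\ge0$ on the closure of $A(0,v)$.

If $W$ occludes $v$, the minimax theorem supplies such a $\lambda$. Conversely, (2) forces $z\ne0$. The sum is then a nonconstant affine function of $q$, so it is positive on the open ball, and one of its terms is positive.

The left side of (2) is positive and homogeneous in $v$, which gives the second claim. Finally, $q\in A(0,v)$ implies $\|q\|<\|v\|/(1-\delta)$, and a point closer to $q$ than $0$ has norm below $2\|q\|$. ∎

**Example 1.** Let $\delta=1/2$, $v=(4,0)$ and $w_\pm=(1,\pm2)$. For either witness alone, the left side of (2) is negative. With equal weights, (2) reads $4\ge15/4$. So the two points occlude $v$ together, although neither does alone.

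For a single witness, (2) is the case $\beta=1-\delta^2$ of

$$2\big(v\cdot w-\delta\|v\|\|w\|\big)\ge\beta\|w\|^2.\tag{3}$$

This is the largest region in which one witness is valid. The region $\mathrm{Occlusion}_\delta(0,v)$ of [1] is smaller. It consists of the points with $\|w\|<\|v\|$ that satisfy (3) strictly with $\beta=1$.

### 4.2 Degree Bounds

Let $\mathrm{Deg}_j(u)$ be the least out-degree of $u$ in a $j$-certified graph on $V$. The conditions at different nodes do not interact, so one graph attains all these minima. Define

$$c=c(\delta)=\begin{cases}\dfrac2{\sqrt{4-(1+\delta)^2}}&\text{if }\delta\le\sqrt2-1,\\[2ex]1+\delta&\text{if }\delta\ge\sqrt2-1.\end{cases}$$

For $0<\beta\le1$, define

$$F(\beta)=\frac{\beta}{2(p-\delta)\sqrt{1-p^2}},\qquad p=\min\Big\{\delta+\frac\beta2,\ \frac{\delta+\sqrt{\delta^2+8}}4\Big\}.$$

Put $c_1=F(1-\delta^2)$ and $c_{\rm occ}=F(1)$.

In Theorems 1–3, $d\ge d_0(\delta)$, the density $f$ on $\mathbb R^d$ is arbitrary, and $n\ge n_0(\delta,d,f)$. The set $V$ and the node $u$ are as in Section 3.2.

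**Theorem 1 (optimal degree).** The sparsest $\delta$-EMG satisfies
$$d^{-4}c^d\le\mathbb E\,\mathrm{Deg}_{d+1}(u)\le d^4c^d.$$

**Theorem 2 (price of $j$ witnesses).** There are $a,b>0$, depending only on $\delta$, such that for all $1\le j\le d+1$,
$$d^{-4}c^de^{ad/j}\le\mathbb E\,\mathrm{Deg}_j(u)\le d^4c^de^{bd/j}.$$

**Theorem 3 (pairwise rules).** We have $c<c_1<c_{\rm occ}$ and
$$d^{-4}c_1^d\le\mathbb E\,\mathrm{Deg}_1(u)\le d^4c_1^d.$$
If every omitted edge $(u,v)$ has a witness in $\mathcal N(u)\cap\mathrm{Occlusion}_\delta(u,v)$, as in Algorithm 2 of [1], then the expected out-degree of $u$ is at least $d^{-4}c_{\rm occ}^d$.

Each of these lower bounds also holds for the degree itself, with probability at least $1-6/d$. Section 5 proves the upper bounds and Section 6 proves the lower bounds.

**Table 2: The three bases, rounded**

| $\delta$ | 0.05 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
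| optimum, $c$ | 1.175 | 1.281 | 1.500 | 1.75 | 1.90 |
| best pairwise rule, $c_1$ | 1.196 | 1.438 | 2.032 | 3.28 | 5.57 |
| lower bound for the rule of [1], $c_{\rm occ}$ | 1.197 | 1.512 | 2.710 | 7.50 | 29.3 |

All three bases tend to $2/\sqrt3$ as $\delta\to0$. As $\delta\to1$, the optimum tends to $2$ and the other two diverge.

We need a variational form of these constants. Put $x_*=\min\{1,\sqrt{c^2-1}\}$. This equals $(1+\delta)c/2$ for $\delta\le\sqrt2-1$, and $1$ otherwise. In both cases,

$$x_*^2\ge\frac13,\qquad\sqrt{x_*^2+1}\le c,\qquad\frac{(1+\delta)(x_*^2+1)}{2x_*}=c.\tag{4}$$

**Lemma 3.** With the minimum taken over all $x$ satisfying $x>\delta\sqrt{x^2+1}$,

$$F(\beta)=\min_x\max\Big\{\sqrt{x^2+1},\ \frac{\beta(x^2+1)}{2(x-\delta\sqrt{x^2+1})}\Big\}.\tag{5}$$

Moreover, $c<c_1<c_{\rm occ}$.

*Proof.* Write $x=\cot\theta$ with $0<\theta<\arccos\delta$. The reciprocal of the maximum is
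$$\sin\theta\cdot\min\{1,\ 2(\cos\theta-\delta)/\beta\}.$$
This increases with $\theta$ while $\cos\theta\ge\delta+\beta/2$. Afterwards its derivative has the sign of $2\cos^2\theta-\delta\cos\theta-1$. It is therefore largest at $\cos\theta=p$, which proves (5).

Take a minimizer $x$ for some $\beta$. If we lower $\beta$ and then lower $x$ slightly, both terms become strictly smaller. Hence $c_1<c_{\rm occ}$.

For $\beta=1-\delta^2$, the second term exceeds $(1+\delta)(x+1/x)/2$. This is at least $c$ if $\delta\ge\sqrt2-1$. By (4), it is also at least $c$ if $x\le x_*$. In the remaining case the first term exceeds $c$. Hence $c<c_1$. ∎

## 5 Algorithms for a Near-Optimal δ-EMG

### 5.1 Construction

We first record a version of the cone bound [2], which will handle exceptional nodes. Let $\Delta=(3/(1-\delta))^d$.

**Lemma 4.** Scan $V\setminus\{u\}$ in order of distance from $u$. Keep each point unless a single previously kept point occludes it. On every dataset, at most $\Delta$ points are kept.

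*Proof.* Suppose $\|w\|\le\|v\|$, and the unit vectors along $w$ and $v$ are within distance $1-\delta$. The cosine of their angle is at least $1-(1-\delta)^2/2=\delta+(1-\delta^2)/2$. So (3) holds with $\beta=1-\delta^2$. The kept directions are therefore $(1-\delta)$-separated, and a volume argument bounds their number by $\Delta$. ∎

At a typical node, the nearest points surround it in every direction.

**Lemma 5.** Fix $x>0$, and put $\rho=\sqrt{x^2+1}$ and $K=d^3$. With probability $1-e^{-\Omega_x(d^2)}$, the convex hull of $P_K\cap B(\rho)$ contains $B(x)$.

*Proof.* For a unit vector $\mathbf e$, the cap $\{w\in B(\rho):w\cdot\mathbf e\ge x+1/d\}$ contains a cone of height $\rho-x-1/d$. The base of this cone has squared radius $1-2x/d-1/d^2$. By (1), the cone contains $\Omega_x(K/d)=\Omega_x(d^2)$ points in expectation.

Take a $1/(\rho d)$-net of the unit sphere with at most $(1+2\rho d)^d$ elements. With the stated probability, the caps of all net directions are occupied. Then every unit vector has inner product at least $x$ with some point of $P_K\cap B(\rho)$. This gives the inclusion. ∎

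**Lemma 6.** Suppose the convex hull of a finite set $W\subset B(\sqrt{x^2+1})\setminus\{0\}$ contains $B(x)$, and $x>\delta\sqrt{x^2+1/j}$. Then every $v$ with
$$\|v\|\ge s_j(x):=\frac{(1-\delta^2)(x^2+1)}{2\big(x-\delta\sqrt{x^2+1/j}\big)}$$
is occluded by at most $j$ points of $W$.

*Proof.* Let $\mathbf e=v/\|v\|$, and choose a distribution on $W$ with mean $x\mathbf e$. Its total variance is at most $1$. Let $z$ be the average of $j$ independent samples. Then $\mathbb E[\mathbf e\cdot z]=x$ and $\mathbb E\|z\|^2\le x^2+1/j$. Some outcome therefore satisfies
$$\mathbf e\cdot z-\delta\|z\|\ge x-\delta\sqrt{x^2+1/j}.$$
The empirical distribution of this outcome satisfies (2). ∎

*Proof of the upper bounds in Theorems 1–3.* Let $x$ depend only on $\delta$, and let $j$ satisfy the condition of Lemma 6. Put $r=\max\{\sqrt{x^2+1},s_j(x)\}$, and rescale as in Lemma 1 with $K=d^3$.

If the inclusion in Lemma 5 holds, the data points in $B(r)$ other than $u$ form a $j$-certified neighbor list. In this case, let $Z$ be the smaller of their number and $\Delta$. Otherwise, let $Z=\Delta$. By Lemma 4, $\mathrm{Deg}_j(u)\le Z$.

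The variable $Z$ is a bounded function of the points in $B(r)$. For the Poisson process its mean is at most $d^3r^d+\Delta e^{-\Omega(d^2)}$. By Lemma 1, for large $d$ and $n$,

$$\mathbb E\,\mathrm{Deg}_j(u)\le\mathbb EZ\le3d^3r^d.\tag{6}$$

For Theorem 3, take $j=1$ and let $x$ minimize (5) with $\beta=1-\delta^2$. Then $r=c_1$.

For Theorem 2, put $j_0=3\delta/(1-\delta)$ and $b=j_0\ln(3/(1-\delta))$. If $j<j_0$, then $\Delta\le e^{bd/j}$ and Lemma 4 suffices. If $j\ge j_0$, take $x=x_*$. By (4),
$$x_*-\delta\sqrt{x_*^2+1/j}\ \ge\ (1-\delta)x_*-\frac{\delta}{2x_*j}\ \ge\ (1-\delta)x_*\Big(1-\frac{j_0}{2j}\Big).$$
Hence $r\le c/(1-j_0/(2j))\le ce^{j_0/j}$, and (6) gives the bound.

For Theorem 1, take $j=d+1$ in the last estimate. Then (6) is at most $3e^{j_0}d^3c^d$, which is at most $d^4c^d$ for large $d$. ∎

The proof gives the following construction.

> **Algorithm 1: Select the out-neighbors of $u$**
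> 1. Sort $V\setminus\{u\}$ by distance from $u$.
> 2. Let $N_1$ be the shortest prefix that occludes every $v\ne u$.
> 3. Let $N_2$ be the list from Lemma 4.
> 4. Return the smaller of $N_1$ and $N_2$.

**Complexity of Algorithm 1.** A set $W$ occludes $v$ exactly when the polyhedron $\{q:2q\cdot w\le\|w\|^2\text{ for all }w\in W\}$ misses the ball $A(0,v)$. This is decided by a convex quadratic program, so the algorithm takes polynomial time on rational input. Its output is a $\delta$-EMG on every dataset. On random data its out-degree is at most the variable $Z$ for $j=d+1$, so it meets the upper bound of Theorem 1.

**Comparison with the Delaunay graph.** Apply Lemma 5 with $x=1$. Every $q$ with $\|q\|>1$ then has a data point $w$ with $2q\cdot w>2\ge\|w\|^2$. So the Voronoi cell of $u$ lies in $B(1)$, and its Delaunay neighbors lie in $B(2)$. By Markov's inequality, there are at most $d^42^d$ of them with probability $1-O(1/d)$.

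The quantity $(\cos\theta-\delta)/(1-\delta^2)$ decreases with $\delta$, so $c_1$ is nondecreasing by the proof of Lemma 3. Hence $c_1>2.03$ for all $\delta\ge1/2$. In this range, a pairwise rule spends exponentially more edges at a typical node than exact search requires.

### 5.2 Top-$k$ Search

Beam search of width $l$ [1, Algorithm 1] keeps the $l$ closest discovered nodes in a set $C$ and stops when all of them have been expanded. Let $r_{(i)}$ be the $i$-th closest node to $q$ in the final set $C$, and let $v_{(i)}$ be the $i$-th closest in $V$. The proof below adapts the ball-shrinking argument known for Delaunay graphs; see, for example, [17].

**Theorem 4.** Run beam search of width $l\le n$ on any $\delta$-EMG, from any start node. Then $\delta\|q-r_{(i)}\|\le\|q-v_{(i)}\|$ for all $i\le l$.

*Proof.* Taking queries in $V$ shows that the graph is strongly connected, so $|C|=l$ at termination. Let $R=\|q-r_{(l)}\|$. Discarded nodes are at distance at least $R$ from $q$. Thus every out-neighbor of a node of $C$ at distance below $R$ is itself in $C$.

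We claim that every $v\in V$ with $\|q-v\|<\delta R$ lies in $C$. For $0\le\tau\le1$, let $B_\tau$ be the closed ball with center $q_\tau=v+\tau(q-v)$ and radius $\tau R$. These balls are nested, with $B_0=\{v\}$ and $C\subset B_1$. Take the least $\tau$ for which $B_\tau$ meets $C$.

Suppose $\tau>0$. Then some $w\in C$ lies on the boundary of $B_\tau$, and no node of $C$ lies in its interior. But $\|q_\tau-v\|<\delta\tau R=\delta\|q_\tau-w\|$, so $w$ has an out-neighbor in that interior. This neighbor belongs to $C$, a contradiction. The claim follows.

If $\|q-v_{(i)}\|<\delta R$, then $v_{(1)},\dots,v_{(i)}\in C$, so $\|q-r_{(i)}\|=\|q-v_{(i)}\|$. Otherwise, $\delta\|q-r_{(i)}\|\le\delta R\le\|q-v_{(i)}\|$. ∎

## 6 Lower Bounds

By (2), witnesses are most effective when their components perpendicular to $v$ cancel, as in Example 1. We show that $j$ random points near the line through $v$ cannot cancel this well. We then show that every short neighbor list leaves some data point with no better witnesses.

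Throughout this section,
$$K=d^{-2},\qquad S=\max\{4,c_{\rm occ}\},\qquad L=\frac{2S}{1-\delta},\qquad H=1+L^2,\qquad\eta=\frac{e^{-2H-1}}{16H}.$$
All of these except $K$ depend only on $\delta$.

### 6.1 Few Witnesses Cannot Cancel

Given a unit vector $\mathbf e$, write $w=x_w\mathbf e+y_w$ with $y_w\perp\mathbf e$. For a probability vector $\lambda$ on a finite set of points, put
$$\Phi(\lambda)=\sum_w\lambda_w\big(\|y_w\|^2-1\big)+\Big\|\sum_w\lambda_wy_w\Big\|^2.$$

**Definition 3.** A finite set is *dispersed about $\mathbf e$* if:

1. all its points satisfy $\|y_w\|>1$;
2. for every $j\le\eta d$, each probability vector supported on at most $j$ of its points satisfies $\Phi(\lambda)>\eta/j$.

**Lemma 7.** For large $d$ and any fixed $\mathbf e$, the set $P_K\cap B(L)$ is dispersed about $\mathbf e$ with probability at least $1-1/d$.

*Proof.* Let $D=d-1$. The projections $y_w$ of the points with $|x_w|\le L$ form a Poisson process in $\mathbb R^D$ of intensity $\nu=2LK/\omega_d$. By (1), for $d\ge4L$,

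$$\nu\omega_D\le2Ld^{-3/2},\qquad\nu\le\Big(\frac D{2\pi e}\Big)^{D/2}.\tag{7}$$

So condition 1 fails with probability at most $2Ld^{-3/2}$.

*Discretizing the weights.* Suppose condition 1 holds, but $\Phi(\lambda)\le\eta/j$ for some $\lambda$ supported on at most $j\le\eta d$ points. Put $m=\lceil j/\eta\rceil$, so that $m\le d$ and $m\le2j/\eta$. Let $\lambda'$ be the empirical distribution of $m$ independent samples from $\lambda$. Then
$$\mathbb E\,\Phi(\lambda')\le\Phi(\lambda)+L^2/m\le H\eta/j.$$

Fix an outcome with $\Phi(\lambda')\le H\eta/j$. Its support projects to distinct points $y_1,\dots,y_r$, where $r\le j$. Its weights are $k_i/m$, where the $k_i$ are positive integers with sum $m$.

Let $\alpha=\lambda'/\|\lambda'\|_2\in\mathbb R^r$. All terms of $\Phi$ are nonnegative, each weight is at least $1/m$, and $\|\lambda'\|_2^2\ge1/j$. Hence

$$\sum_{i=1}^r\|y_i\|^2\le r+2H,\qquad\Big\|\sum_{i=1}^r\alpha_iy_i\Big\|^2\le H\eta.\tag{8}$$

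*Counting tuples.* Fix $(k_1,\dots,k_r)$, and let $Q\subset(\mathbb R^D)^r$ be the set defined by (8). The expected number of ordered tuples of distinct Poisson points in $Q$ is $\nu^r\operatorname{vol}(Q)$.

Let $G_1,\dots,G_r$ be independent Gaussian vectors with law $N(0,I_D/D)$. By (7) and the first inequality in (8), their joint density on $Q$ is at least
$$\Big(\frac D{2\pi}\Big)^{rD/2}e^{-D(r+2H)/2}\ \ge\ \nu^re^{-HD}.$$
Since $\alpha$ is a unit vector, $\sum_i\alpha_iG_i$ has the law of $G_1$, whose density is at most $(D/2\pi)^{D/2}$. Using (1), we obtain
$$\nu^r\operatorname{vol}(Q)\le e^{HD}\Pr\big[\|G_1\|^2\le H\eta\big]\le e^{HD}(eH\eta)^{D/2}=4^{-D}.$$

There are at most $d$ values of $j$. For each, there are at most $2^{m-1}\le2^D$ sequences $(k_1,\dots,k_r)$. The total failure probability is at most $2Ld^{-3/2}+d2^{-D}$, which is at most $1/d$ for large $d$. ∎

### 6.2 A Short List Misses a Direction

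The neighbor list may depend on the whole dataset, so the next lemma treats all lists at once.

**Lemma 8.** Let $c\le s\le S$ and let $d$ be large. With probability at least $1-5/d$, the following holds for every $N\subset P_K\cap B(L)$ with $|N|<s^d/(4d^3)$. There is a point $v\in(P_K\cap B(s))\setminus N$ such that $N$ is dispersed about $\mathbf e=v/\|v\|$ and

$$x_w<\sqrt{s^2-1}\,\|y_w\|\qquad\text{for all }w\in N.\tag{9}$$

*Proof.* Call the points of $P_K\cap B(s)$ *targets*. Their expected number is $\mu=s^d/d^2$. Call a target $v$ *bad* if $(P_K\cap B(L))\setminus\{v\}$ is not dispersed about $v/\|v\|$. Say that $w$ *blocks* $v$ if the angle between them is at most $\arcsin(1/s)$. In particular, each target blocks itself.

We exclude three events.

1. *There are fewer than $\mu/2$ targets.* By Chebyshev's inequality, this has probability at most $4/\mu$.

2. *At least $\mu/4$ targets are bad.* By the Mecke formula and Lemma 7, the expected number of bad targets is at most $\mu/d$. So this event has probability at most $4/d$.

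3. *Some $w\in P_K\cap B(L)$ blocks at least $d$ targets other than itself.* The targets blocked by $w$ lie in a cylinder of radius $1$ and length $s$. By (1), this cylinder contains at most $Ks\sqrt d\le1$ points in expectation. By the Mecke formula, the event has probability at most $KL^d/d!$.

Since $s\ge2/\sqrt3$, these probabilities sum to at most $5/d$ for large $d$. Outside the three events, $N$ blocks at most $d|N|<\mu/4$ targets. So some target $v$ is neither bad nor blocked. Then $v\notin N$, the set $N$ is dispersed about $v/\|v\|$, and the angle condition gives (9). ∎

### 6.3 Proofs of the Lower Bounds

Rescale $V$ about $u$ as in Lemma 1, with $K=d^{-2}$. The conclusion of Lemma 8 depends only on the points in $B(L)$. For large $n$, it therefore holds for the rescaled dataset with probability at least $1-6/d$.

In each case below we choose $s$ and show that, on this event,

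$$|\mathcal N(u)|\ge\frac{s^d}{4d^3}.\tag{10}$$

Suppose that (10) fails. Apply Lemma 8 to $N=\mathcal N(u)\cap B(L)$ to obtain $v$ and $\mathbf e$.

*Proof of the lower bounds in Theorem 3.* For a general $1$-certified graph, take $\beta=1-\delta^2$. For the region of [1], take $\beta=1$. Put $s=F(\beta)$, which lies in $[c,S]$ by Lemma 3.

The edge to $v$ is omitted, so some out-neighbor $w$ satisfies (3). By Lemma 2, $w\in N$. Put $h=\|y_w\|$ and $x=x_w/h$. Since $\|v\|\le s$, inequality (3) gives
$$2s\big(x-\delta\sqrt{x^2+1}\big)\ge\beta(x^2+1)h.$$
As $h>1$, the second term in (5) is below $s$. By (9), so is the first. This contradicts $s=F(\beta)$ and proves (10). For large $d$, the stated bounds follow, both in probability and in expectation. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $0<a\le\eta$ be a constant to be chosen below. Put $s=ce^{\varepsilon}$, where $\varepsilon=a/j$ if $j\le\eta d$, and $\varepsilon=0$ otherwise. Then $c\le s\le4$.

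At most $j$ out-neighbors occlude $v$. By Lemma 2, they also occlude $s\mathbf e$, and we may discard those outside $B(L)$. So there is a probability vector $\lambda$ on at most $j$ points of $N$ that satisfies (2) with $s\mathbf e$ in place of $v$.

*Step 1: isolating the perpendicular component.* Write $z=X\mathbf e+Y$, where $Y=\sum_w\lambda_wy_w$. Since $\|z\|\le L$, we have $\|z\|-X\ge\|Y\|^2/(2L)$. Substitute
$$X-\delta\|z\|=(1-\delta)X-\delta(\|z\|-X)$$
into (2) and divide by $1-\delta^2$. With $t=s/(1+\delta)$ and $\kappa=\delta/L$, this yields

$$\sum_w\lambda_wg(w)+\kappa\|Y\|^2\le0,\qquad\text{where }g(w)=\|w\|^2-2tx_w.\tag{11}$$

*Step 2: bounding each witness.* We claim that there is a constant $C=C(\delta)>0$ such that every $w\in N$ satisfies

$$g(w)\ge\tfrac12\big(\|y_w\|^2-1\big)-C\varepsilon.\tag{12}$$

Write $x=x_w$ and $h=\|y_w\|$. Then $|x|\le L$ and $1<h\le L$.

If $\delta\ge\sqrt2-1$, then $t=e^\varepsilon$. So $g(w)=(x-t)^2+h^2-t^2\ge h^2-1-O(\varepsilon)$, which gives (12).

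Otherwise, put $t_0=c/(1+\delta)$, so that $t=t_0+O(\varepsilon)$. In this case $x_*=\sqrt{c^2-1}\le1$, and (9) gives $x\le x_*h+O(\varepsilon)$. By (4), $2(t_0-x_*)x_*=1-x_*^2\ge0$. Using $x^2\ge2x_*x-x_*^2$, we get
$$\begin{aligned}g(w)&\ge h^2-x_*^2-2(t_0-x_*)x-O(\varepsilon)\\&\ge h^2-x_*^2-(1-x_*^2)h-O(\varepsilon)\\&=(h-1)(h+x_*^2)-O(\varepsilon).\end{aligned}$$
Since $h+x_*^2\ge(h+1)/2$, this proves (12).

*Step 3: the contradiction.* Both parts of $\Phi(\lambda)$ are nonnegative, and $\kappa\le1/2$. So (11) and (12) give
$$\Phi(\lambda)\le C\varepsilon/\kappa.$$
Choose $a=\eta\min\{1,\kappa/C\}$. If $j\le\eta d$, then $\Phi(\lambda)\le\eta/j$, contrary to condition 2 of Definition 3. If $j>\eta d$, then $\Phi(\lambda)\le0$, contrary to condition 1. This proves (10).

In the first case $s^d=c^de^{ad/j}$. In the second, $s^d=c^d$ and $e^{ad/j}\le e$. Therefore, with probability at least $1-6/d$,
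$$\mathrm{Deg}_j(u)\ge\frac{c^de^{ad/j}}{4e\,d^3}.$$
For large $d$ this gives the lower bound of Theorem 2. The case $j=d+1$ gives that of Theorem 1. ∎

## 7 Conclusion

On sufficiently large random datasets, the degree of a $\delta$-EMG can be reduced to $c(\delta)^d$ and no further, up to polynomial factors in $d$. Enlarging the occlusion region of [1] recovers only part of the gap. Coming within a polynomial factor of the optimum requires $\Theta(d/\log d)$ witnesses.

Our constants $a$ and $b$ are far apart, and the exact base for each fixed $j\ge2$ remains open. For the construction of [1] we prove only a lower bound. Finally, the degree bounds take $n$ large for each $d$, and do not address the regime in which $d$ is of order $\log n$ or larger.
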